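# DIRECT MULTISEARCH WITH DENSE POLLING CAN CONVERGE TO A CANTOR SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct multisearch (DMS) is designed to generate a Pareto front by polling. For Lipschitz objectives, its theory uses dense poll directions to obtain a stationary limit point. We show that no such theory can guarantee a piece of the front of positive length, or even of any fixed positive dimension.

We consider DMS with no search step and with complete polling along independent, uniformly random rotations of a fixed positive spanning set. The objectives are arbitrary 1-Lipschitz functions on $\mathbb R^n$, each augmented by $M$ times the distance to an affine subspace of codimension $q$, with $1\le q\le n-3$. For any fixed step size parameters, all large $M$, and every ordering of the list, the evaluated points almost surely form a set of box dimension $O(M^{-2q})$.

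The exponent is sharp. On a convex biobjective problem, with a fair ordering and a suitable poll set ($2n$ orthogonal directions when $q=1$), the computed fronts converge almost surely to a Cantor subset of the Pareto front of dimension $\Theta(M^{-2q})$.

**Key words.** Multiobjective optimization, derivative-free optimization, direct-search methods, exact penalty functions, random fractals.

**AMS subject classifications.** 90C29, 90C56, 28A80.

## 1. Introduction.

A multiobjective solver is judged both by the optimality of the points it returns and by how much of the Pareto front they cover. The direct multisearch (DMS) framework of Custódio, Madeira, Vaz, and Vicente [5] pursues both goals without derivatives, by polling around the members of a list of nondominated points. Its theory concerns the first goal: for Lipschitz objectives, the limit of a refining subsequence with dense refining directions is Pareto-Clarke critical [5, Theorem 4.9]. The experiments in [5] suggest much more, since polling alone often recovered the entire front. They used coordinate directions, and a footnote reports that random orthogonal directions brought no gain.

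Later work strengthened the stationarity theory. Liuzzi, Lucidi, and Rinaldi [10] obtained sets of stationary points with a linesearch method that treats constraints by exact penalization. Bigeon, Le Digabel, and Salomon [3] did so for a mesh-based method that polls where the step size is large. Complexity bounds for smooth problems are given in [4, 9]. These results do not measure how much of the front is found.

We determine the order of its dimension for problems whose objectives share a kink of slope $M$ along an affine subspace of codimension $q\le n-3$. Such problems arise whenever linear equality constraints are penalized by their Euclidean distance. We study DMS without a search step, with complete polling along randomly rotated directions, and with $M$ large in terms of the algorithmic parameters. We prove the following.

- Whatever the remaining 1-Lipschitz parts of the objectives, the initial list, and the choice of poll centers, the evaluated points almost surely have box dimension $O(M^{-2q})$ (Theorem 4.6).
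- This order is attained on a convex biobjective problem, for a suitable poll set and every fair choice of poll centers. All limit points are then globally optimal, and the computed fronts converge to a Cantor set (Theorem 4.10).
- With probability arbitrarily close to one, the same happens on a coercive, convex, piecewise linear problem while the hypotheses of [5, Theorem 4.9] hold (Corollary 4.12). Coordinate polling recovers the whole front of this problem.

Examples delimiting the theory of direct search go back to Audet [2]. The closest work we know is that of Huang and Zhang [8]. They show that single objective direct search with random directions can fail to converge, with positive probability, when descent directions are drawn too rarely. In Theorem 4.10, convergence to optimal points does occur. What fails is coverage, almost surely and in every part of the front.

Two tools are borrowed. Potentials combining the step size with a distance are familiar from evolution strategies [1]. Bounding a dimension through the expected sum of $s$-th powers of sizes is standard for random recursive sets [11]. The difficulty here is that the members of the list eliminate one another, in an order that may depend on the whole past.

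Section 2 specifies the algorithm and the problems, and Section 3 discusses an example. The analysis is in Section 4, with two technical proofs deferred to an Appendix. Section 5 comments on the scope of the results.

We close the Introduction with terminology. When minimizing $F=(f_1,\dots,f_m)^\top$ over $\mathbb R^n$, a point $x$ *dominates* $x'$ if $F(x)\le F(x')$ componentwise and $F(x)\ne F(x')$. The *Pareto front* is here the image of the set of nondominated points. The *upper* and *lower box dimensions* of a bounded set are the upper and lower limits of $\log N(r)/\log(1/r)$ as $r\downarrow0$, where $N(r)$ counts the cells of a grid of width $r$ that meet the set. One may equivalently count the points of a largest $r$-separated subset. These dimensions are unchanged by taking closures, do not increase under Lipschitz maps, and bound the Hausdorff dimension from above [7].

## 2. Direct multisearch with random polling.

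We consider the following problems, where all distances are Euclidean.

**Assumption 2.1.** *The objectives are $f_i(x)=g_i(x)+M\,y(x)$, $i=1,\dots,m$. Each $g_i$ is 1-Lipschitz, and $y(x)$ is the distance from $x$ to an affine subspace $H\subset\mathbb R^n$ of codimension $q$, with $1\le q\le n-3$.*

We call $y(x)$ the *height* of $x$. The only property of the $g_i$ that we use is their Lipschitz bound, mostly in the form

$$M\big(y(x)-y(x')\big)>\|x-x'\|\quad\Longrightarrow\quad x'\text{ dominates }x. \tag{2.1}$$

For $M>1$, a point outside $H$ is thus dominated by its projection onto $H$. The term $My$ is therefore an exact penalty for the constraint $x\in H$.

Let $D$ be a finite positive spanning set of unit vectors. Let $\bar\rho$ be either zero or a forcing function (positive, continuous, nondecreasing, and $o(t)$ as $t\downarrow0$). We require $\bar\rho(t)\le t$, as holds for $\min\{t,t^2\}$.

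**Algorithm 2.1 (DMS with random polling).**

**Initialization.** Choose $0<\beta_1\le\beta_2<1$, $\gamma\ge1$, and a finite nonempty list $L_0$ of *items* $(x;\alpha_0)$ with mutually nondominated points and a common step size $\alpha_0>0$.

**For** $k=0,1,2,\dots$

1. **Selection.** Choose an item $(x_k;\alpha_k)\in L_k$.
2. **Poll.** Draw an orthogonal matrix $Q_k$ from the uniform (Haar) distribution, independently of everything so far. Evaluate $F$ at $x_k+\alpha_kQ_kd$ for all $d\in D$.
3. **Filter.** Call a poll point $u$ *acceptable* if, for every $x$ in $L_k$, some $i$ satisfies $f_i(u)<f_i(x)-\bar\rho(\alpha_k)$. Form $L_{k+1}$ by adding the acceptable points to $L_k$ and deleting the dominated ones. The iteration is *successful* if some poll point is acceptable.
4. **Step size update.** After a success, give the new points, and $x_k$ if it remains, a step size in $[\alpha_k,\gamma\alpha_k]$. Otherwise give $x_k$ a step size in $[\beta_1\alpha_k,\beta_2\alpha_k]$.

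This is [5, Algorithm 2.1] with an empty search step and with the whole filtered list retained.

**Selection.** The choices in Steps 1 and 4 may be randomized and may depend on the whole past. This covers the queue ordering and the spread ordering of [5]. A selection rule is *fair* if every item is eventually polled or deleted. The queue ordering, which sends new and polled items to the end of the list, is fair. So is the selection of a largest step size, provided $\alpha_k\to0$.

**Survivors.** The *survivors* of iteration $k$ are the new items of $L_{k+1}$, together with the poll center if it remains, all with their updated step sizes. There is always at least one. The *ratio* of an item $(x;\alpha)$ is $y(x)/\alpha$.

**Constants.** The letters $c$ and $C$ denote positive constants that may change between occurrences. They, and the meaning of "$M$ is large", depend only on $n,q,D,\beta_1,\beta_2,\gamma$. We write $\mathbb P_k$ and $\mathbb E_k$ for probability and expectation given everything up to Step 1 of iteration $k$, inclusive.

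## 3. A worked example.

Let $n\ge4$ and $M>1$. With subscripts denoting coordinates, consider

$$F(x)=\Big(\max\{x_1,\|x\|_\infty-2\}+M|x_2|,\ \ \max\{-x_1,\|x\|_\infty-2\}+M|x_2|\Big)^\top. \tag{3.1}$$

Assumption 2.1 holds with $q=1$. Both objectives are convex, piecewise linear, and coercive, so the compactness requirement [5, Assumption 4.1] also holds. We have $f_1,f_2\ge-1$ and $f_1+f_2\ge0$ everywhere, and $F(te_1)=(t,-t)^\top$ for $|t|\le1$. The Pareto front is therefore the segment $\{(t,-t):|t|\le1\}$.

**Coordinate directions.** Start at the origin with $\alpha_0\le1$, $\gamma=1$, $\beta_1=\beta_2=1/2$, and $\bar\rho=0$. Poll along $[I_n\ {-I_n}]$ without rotation, always selecting a largest step size. The acceptable poll points are exactly the new points $te_1$ with $|t|\le1$. When the last step size equal to $\alpha$ has been halved, the list consists of all $te_1$ with $t\in\alpha\mathbb Z\cap[-1,1]$. The whole front is recovered in the limit.

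**Random directions.** The following intuition guides the proofs. A typical poll center has height comparable to its step size $\alpha$. By (2.1), a nearby point that is only slightly lower eliminates it. For two points at distance about $\alpha$ to have separate futures, both must come within about $\alpha/M$ of $H$. Each such landing has probability of order $M^{-q}$. The list should thus grow by a factor $1+\Theta(M^{-2q})$ whenever the scale is halved, whereas filling a segment requires a factor of two.

## 4. Dimension analysis.

Assumption 2.1 is in force from now on, and $M$ is large.

### 4.1. A single poll.

Fix an iteration and write

$$\alpha=\alpha_k,\qquad z=z_k=\frac{y(x_k)}{\alpha},\qquad \xi_d=\frac{y(x_k+\alpha Q_kd)}{\alpha},\qquad \xi_*=\min_{d\in D}\xi_d .$$

Let $\kappa=\min_{\|v\|=1}\max_{d\in D}v^\top d>0$ and $Z=(1+1/\kappa)/\beta_1$.

**Lemma 4.1.**

*(a) An acceptable poll point has $\xi_d\le z+1/M$. A poll point with $\xi_d<z-2/M$ is acceptable.*

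*(b) Every survivor has height at most $\alpha(\min\{z,\xi_*\}+3/M)$.*

*(c) If there are two or more survivors, then either (I) a surviving poll point has $|\xi_d-z|\le1/M$, or (II) two surviving poll points with linearly independent directions have $|\xi_d-\xi_{d'}|\le2/M$.*

*(d) If $z\ge1/\kappa$, the iteration is successful and its survivors have ratio at most $z-\kappa/4$. Otherwise they have ratio at most $Z$.*

*Proof.* (a) The first claim follows from (2.1). If $\xi_d<z-2/M$, the poll point improves on $x_k$ by more than $\alpha\ge\bar\rho(\alpha)$ in every objective. No list point dominates $x_k$, so the poll point is acceptable.

(b) If $\xi_*\ge z-2/M$, use (a). Otherwise the lowest poll point is acceptable and lies within $2\alpha$ of every survivor, and (2.1) applies.

(c) By (2.1), we have (I) if the center survives, and (II) if two independent directions survive. If $d$ and $-d$ survive, convexity of $y$ gives $\max\{\xi_d,\xi_{-d}\}\ge z$, and (a) gives (I).

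(d) Let $z\ge1/\kappa$. Some poll direction has inner product at least $\kappa$ with the unit vector pointing from $x_k$ to its projection on $H$. Hence $\xi_*^2\le z^2-2\kappa z+1\le(z-\kappa/2)^2$. For $M\ge12/\kappa$, both claims now follow from (a) and (b). □

Call an iteration *early* if $z_k>Z$. By (d), an item of ratio above $Z$ descends from $L_0$ through successful iterations only, each lowering the ratio by at least $\kappa/4$. This has three consequences.

- The number of early iterations, and the heights and step sizes involved in them, have deterministic bounds depending on $L_0$.
- There are no early iterations if all initial heights are at most $\alpha_0$.
- Every item with step size below $\alpha_0$ has ratio at most $Z$.

We use the following fact [6, Chapter 7]. If $a+b\le n$, the leading $a\times b$ block $X$ of a Haar orthogonal matrix has a density proportional to

$$\det(I_b-X^\top X)^{(n-a-b-1)/2}\quad\text{on }\{\|X\|_2<1\}. \tag{4.1}$$

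Since $n\ge q+3$, this density is bounded for $a=q$ and $b\le2$. By rotation invariance, the components of $Q_kd$ and $Q_kd'$ normal to $H$ have a bounded joint density whenever $d,d'$ are linearly independent. Passing to polar coordinates, $\xi_d$ has a conditional density at most $Cu^{q-1}$, and $(\xi_d,\xi_{d'})$ has one at most $C(uu')^{q-1}$.

Put $\omega(u)=1+Mu$. Integration gives

$$\mathbb P_k\big(|\xi_d-z|\le1/M\text{ for some }d\big)\le CM^{-q}\omega(z)^{q-1}. \tag{4.2}$$

For measurable $\varphi\ge0$, summing over ordered pairs of independent directions, it also gives

$$\mathbb E_k\sum_{d,d'}\mathbf 1\{|\xi_d-\xi_{d'}|\le2/M\}\,\varphi(\xi_d)\le CM^{1-2q}\int_0^\infty\omega(u)^{2q-2}\varphi(u)\,du. \tag{4.3}$$

Next we define a size of an item that contracts on average, however large $\gamma$ is.

**Lemma 4.2.** *There is a constant $\Lambda$ such that $S(x;\alpha)=\alpha+\Lambda y(x)$ has the following property. If $z_k\le Z$ and $S'$ is the largest value of $S$ among the survivors, then $\mathbb E_kS'\le(1-c)S(x_k;\alpha_k)$.*

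*Proof.* By Lemma 4.1(b),

$$\frac{S'-S}{\alpha}\le(\gamma-1)\mathbf 1_{\rm success}-(1-\beta_2)\mathbf 1_{\rm failure}-\Lambda(z-\xi_*)_++\frac{3\Lambda}{M}.$$

A success has probability at most $C(z+1/M)^q$. Hence there is a constant $\bar z\in(0,Z)$ such that, for $z\le\bar z$ and $M\ge1/\bar z$, the first two terms together have mean at most $-(1-\beta_2)/2$.

The mean of $(z-\xi_*)_+$ is a continuous function of $z$ alone, and it is positive for $z>0$ by (4.1). Let $\delta>0$ be its minimum on $[\bar z,Z]$ and set $\Lambda=\gamma/\delta$. For large $M$ we obtain $\mathbb E_kS'\le S-c\alpha$ in both ranges of $z$. Finally, $S\le(1+\Lambda Z)\alpha$. □

### 4.2. An upper bound for all orderings.

A center with a very small ratio branches more easily than a typical one. We give it the weight

$$\theta(z)=M^{-q}\omega(z)^{-q-1/2}$$

and show that the average weight is $O(M^{-2q})$. For $s\in(0,1]$ and a finite horizon $K$, define

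$$X_K=\mathbb E\sum_{k<K}\alpha_k^s,\qquad Y_K=\mathbb E\sum_{k<K}\alpha_k^s\,\theta(z_k).$$

Both are finite. The constants below do not depend on $s$ or $K$.

**Lemma 4.3.** $Y_K\le C|L_0|\alpha_0^s/s+CM^{-2q}X_K$.

*Proof.* Give each item the potential

$$\Psi(x;\alpha)=\int_0^\alpha a^{s-1}\theta\big(y(x)/a\big)\,da\le\alpha^s/s,$$

and consider the change of the total potential at iteration $k$. Multiplying the argument of $\theta$ by a constant changes its value by a bounded factor.

If the poll fails or the center is deleted, the center's contribution therefore falls by at least $c\alpha^s\theta(z)$. If the center survives a success, its contribution rises by at most $C\alpha^s\theta(z)$. The latter event implies the event in (4.2), and $\theta(z)M^{-q}\omega(z)^{q-1}\le M^{-2q}$.

For a poll point and $a>0$,

$$\mathbb E_k\,\theta(\xi_d\alpha/a)\le C(a/\alpha)^q\int_0^\infty u^{q-1}\theta(u)\,du\le C(a/\alpha)^qM^{-2q}.$$

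Integrating against $a^{s-1}$ over $(0,\gamma\alpha)$ shows that new items add at most $C\alpha^sM^{-2q}$ on average. Other deletions only lower the total.

The expected change is thus at most $-c\alpha^s\theta(z)+C\alpha^sM^{-2q}$. Sum over $k<K$ and use $\Psi\ge0$. □

A poll can leave several survivors with probability of order $1/M$, but most such branchings are soon undone. To account for this, we group the iterations. Let $R=(2q+1)\gamma^{2q+1}$.

**Definition 4.4.** *Every item is either free or a member of one running episode. The initial items are free. Polling a free item $(x;\alpha)$ starts an episode, and the survivors of any poll become members of the episode of its center. The episode ends immediately after one of its polls if any of the following holds:*

- *it has only one member;*
- *it has had $2q+1$ successful polls;*
- *one of its members has height below $8R\alpha/M$, where $\alpha$ is its starting step size;*
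- *the poll was early.*

*Its members at that moment are its heirs, and they become free.*

Episodes are only bookkeeping. They may be interleaved, and an episode that never ends has no heirs. The next lemma is proved in Section A.1.

**Lemma 4.5.** *Suppose that iteration $k$ is not early and starts an episode.*

*(a) This first poll has two or more survivors with conditional probability at most $C/M$.*

*(b) The episode has at most $C\log M$ polls and at most $C$ heirs. Its members have step sizes at most $R\alpha_k$ and ratios at most $Z$.*

*(c) It has two or more heirs with conditional probability at most $C(\theta(z_k)+M^{-2q})$.*

We can now prove the main bound.

**Theorem 4.6.** *Let Assumption 2.1 hold. There are $M_0$ and $C_0$, depending only on $n,q,D,\beta_1,\beta_2,\gamma$, such that for $M\ge M_0$ we have $s_M:=C_0M^{-2q}<1$, and Algorithm 2.1 has the following properties for every selection rule.*

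*(a) For $s\in[s_M,1]$, $\ \mathbb E\sum_k\alpha_k^s<\infty$. If all initial heights are at most $\alpha_0$, this expectation is at most $C|L_0|\alpha_0^s/s^2$.*

*(b) Almost surely, the set of all evaluated points and its image under $F$ are bounded and have upper box dimension at most $s_M$.*

*Proof.* (a) Consider an episode as in Lemma 4.5, and let $S=S(x_k;\alpha_k)$, so that $\alpha_k\le S\le C\alpha_k$. Every heir has size at most $CS$. Let $\tilde S$ equal $S'$ if the first poll has one survivor, and equal this bound $CS$ otherwise. Lemmas 4.2 and 4.5(a) give $\mathbb E_k\tilde S\le(1-c)S$ for large $M$. By concavity, $\mathbb E_k\tilde S^s\le(1-cs)S^s$.

A single heir has size at most $\tilde S$. Lemma 4.5(b,c) therefore yields

$$\mathbb E_k\sum_{\rm heirs}S(\text{heir})^s\le S^s-cs\,\alpha_k^s+C\alpha_k^s\big(\theta(z_k)+M^{-2q}\big). \tag{4.4}$$

By Lemma 4.5(a,b), the sum of $\alpha_j^s$ over all polls $j$ of the episode has conditional mean at most

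$$\alpha_k^s\big(1+CM^{-1}\log M\big)\le C\alpha_k^s. \tag{4.5}$$

Every episode starts from an initial item or from an heir of an earlier episode, and each of these starts at most one episode. Sum (4.4) over the episodes that start before iteration $K$ and are not early. The sizes telescope, and (4.5) gives

$$sX_K\le C\big(A+Y_K+M^{-2q}X_K\big).$$

Here $A$ is a deterministic bound for the sum of $S^s$ over the initial items and the survivors of early iterations. By Lemma 4.3,

$$sX_K\le C\big(A+|L_0|\alpha_0^s/s\big)+C_1M^{-2q}X_K$$

for a constant $C_1$. Take $C_0=2C_1$, absorb the last term, and let $K\to\infty$. If all initial heights are at most $\alpha_0$, we may take $A=C|L_0|\alpha_0^s$.

(b) Let $s=s_M$. The sum $W=|D|\sum_k\alpha_k^s$ is almost surely finite, and then so is $\sum_k\alpha_k$. This gives boundedness.

Join each poll point to its center by a segment. At most $Wr^{-s}$ segments are longer than $r$. Removing them leaves a graph with at most $|L_0|+Wr^{-s}$ components and total length at most $Wr^{1-s}$.

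Take evaluated points at mutual distances greater than $2r$. If a component contains two or more of them, it has length at least $r$ inside the ball of radius $r$ around each, and these balls are disjoint. There are therefore at most $|L_0|+2Wr^{-s}$ such points. The claim about the image follows since $F$ is Lipschitz. □

In particular, the expected number of iterations with step size at least $\varepsilon$ is $O(\varepsilon^{-s_M})$. A run that polls only above a tolerance $\varepsilon$ returns $O(\varepsilon^{-s_M})$ points on average, whereas resolving a curve to accuracy $\varepsilon$ takes at least order $1/\varepsilon$ points.

### 4.3. A matching lower bound.

Let $t(x)$ be the first coordinate of $x$, let $\Pi x$ consist of the next $q$ coordinates, and let $y(x)=\|\Pi x\|$. We consider the convex problem

$$F(x)=\big(t(x)+My(x),\ -t(x)+My(x)\big)^\top. \tag{4.6}$$

Since $f_1+f_2=2My$, every point of $H=\ker\Pi$ is a global Pareto minimizer.

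**Assumption 4.1.** *The problem is (4.6), the selection rule is fair, and $D$ contains $\pm e_1,\dots,\pm e_n$. If $q\ge2$, every unit vector is also within distance $1/2$ of $D$.*

By Theorem 4.6, we may work on the almost sure event $\sum_k\alpha_k<\infty$. Let $T$ be the set of limit points of $\{t(x_k)\}$, which is then nonempty and compact.

**Lemma 4.7.** *Let Assumption 4.1 hold. Every point $x$ that enters the list satisfies $\operatorname{dist}(t(x),T)\le My(x)$. Every poll point $u$ of iteration $k$ satisfies $\operatorname{dist}(t(u),T)\le My(u)+\bar\rho(\alpha_k)$.*

*Proof.* For (4.6),

$$F(x')\le F(x)+(a,a)^\top\iff|t(x')-t(x)|+My(x')\le My(x)+a. \tag{4.7}$$

Once $x$ has entered, every later list contains some $x'$ with $F(x')\le F(x)$. By fairness, $x'$ is eventually polled or dominated by a poll point. Hence $|t(x_j)-t(x)|\le My(x)+\alpha_j$ for infinitely many $j$, which proves the first claim.

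Whether or not $u$ is acceptable, $L_{k+1}$ contains a point whose objectives exceed those of $u$ by at most $\bar\rho(\alpha_k)$. Apply (4.7) and the first claim to that point. □

Say that iteration $k$ *splits* if the poll points $u,u'$ associated with $e_1,e_2\in D$ both have height at most $\alpha_k/(20M)$ and

$$\big|t(u)-t(x_k)-\tfrac12\alpha_k\big|\le\tfrac1{20}\alpha_k,\qquad\big|t(u')-t(x_k)+\tfrac12\alpha_k\big|\le\tfrac1{20}\alpha_k.$$

**Lemma 4.8.** *Let Assumption 4.1 hold.*

*(a) Every unsuccessful iteration has $z_k\le3/5$.*

*(b) If $z_k\le3/5$, iteration $k$ splits with conditional probability at least $\eta:=cM^{-2q}$.*

*(c) If iteration $k$ splits and $\bar\rho(\alpha_k)\le\alpha_k/20$, then $T$ has two points within $\alpha_k$ of $t(x_k)$ whose distance lies in $[0.7\alpha_k,1.3\alpha_k]$.*

*Proof.* (a) Let $z>3/5$. If $q=1$, some poll direction has a component $a\in[1/\sqrt n,1]$ towards $H$. Then

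$$z-\xi_*\ge\min\{a,2z-a\}\ge\min\{1/\sqrt n,1/5\}.$$

If $q\ge2$, take a unit vector whose normal component points towards $H$ and has length $3/5$. A poll direction within $1/2$ of it gives $z-\xi_*\ge1/10$. In both cases the iteration succeeds by Lemma 4.1(a).

(b) Splitting confines the leading $(q+1)\times2$ block of $Q_k$ to a set of volume $cM^{-2q}$. This set lies within Frobenius distance $1/10$ of the matrix with columns $(\pm\frac12,-\Pi x_k/\alpha_k)$. The singular values of that matrix are $1/\sqrt2$ and $\sqrt2z_k<0.85$. Since $n\ge q+3$, formula (4.1) applies, and the density is bounded below on $\{\|X\|_2\le0.95\}$.

(c) By Lemma 4.7, both $t(u)$ and $t(u')$ are within $\alpha_k/10$ of $T$. □

The *parent* of an iteration is the iteration that produced its selected item as a survivor. An iteration without a parent has step size $\alpha_0$. If $j$ is the parent of $k$, then $\|x_k-x_j\|\le\alpha_j$ and $\alpha_k\ge\beta_1\alpha_j$. Moreover, $\alpha_k<\alpha_j$ only if $j$ was unsuccessful.

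Let $N(r)$ count the cells $[ir,(i+1)r)$, $i\in\mathbb Z$, that meet $T$. The next lemma is proved in Section A.2.

**Lemma 4.9.** *Let Assumption 4.1 hold. There is a deterministic $\lambda\in(0,1)$ with $\log(1/\lambda)\le CM^{2q}$ such that, for all sufficiently small $r$ and all integers $N_0\ge1$,*

$$\mathbb P\big(N(r)\ge N_0\ \text{ and }\ N(\lambda r)<2N(r)\big)\le4^{1-N_0}.$$

**Theorem 4.10.** *Let Assumption 4.1 hold, with $1\le q\le n-3$ and $M$ large. Almost surely:*

*(a) all limit points of $\{x_k\}$ are global Pareto minimizers, and $F(L_k)$ converges in Hausdorff distance to $\{(t,-t):t\in T\}$;*

*(b) $T$ is a Cantor set, that is, nonempty, compact, totally disconnected, and without isolated points;*

*(c) both box dimensions of $T$ lie between $cM^{-2q}$ and $C_0M^{-2q}$.*

*Proof.* (a) Fairness and $\alpha_k\to0$ imply that the largest step size in $L_k$ tends to zero. The ratios are then eventually at most $Z$, so the largest height tends to zero too. Thus all limit points lie in $H$. By Lemma 4.7, the points of $F(L_k)$ approach the stated set uniformly.

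Conversely, $T$ can be approximated to any accuracy by finitely many values $t(x_j)$ with $y(x_j)$ arbitrarily small. For each such $j$, every later list contains an $x$ with $F(x)\le F(x_j)$. By (4.7), $F(x)$ is close to $F(x_j)$.

(b) Let $t(x_k)\to t_*$ along a subsequence. For large $k$ we have $\alpha_k<\alpha_0$, so iteration $k$ has a most recent unsuccessful ancestor $j$, and $\alpha_j\le\alpha_k/\beta_1$. Hence $j\to\infty$ and $\|x_j-x_k\|\le\sum_{i\ge j}\alpha_i\to0$. Every open interval $U$ meeting $T$ therefore contains $t(x_j)$ for infinitely many unsuccessful $j$.

The conditional Borel–Cantelli lemma states that adapted events occur infinitely often, almost surely, wherever their conditional probabilities have infinite sum. Apply it, with Lemma 4.8(a,b), to each $U$ with rational endpoints. If $U$ meets $T$, infinitely many iterations with $t(x_j)\in U$ split. By Lemma 4.8(c), no point of $T$ is isolated. By Theorem 4.6, $T$ contains no interval.

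(c) The upper bound follows from Theorem 4.6. Since $T$ is infinite, $N(r)\to\infty$ almost surely. Given $N_0$, choose a small $r$ with $\mathbb P(N(r)<N_0)\le1/N_0$. By Lemma 4.9, we have $N(\lambda^jr)\ge2^jN_0$ for all $j\ge0$, except with probability at most

$$1/N_0+\sum_{j\ge0}4^{1-2^jN_0}.$$

Outside this exceptional event, the lower box dimension is at least $\log2/\log(1/\lambda)$. Let $N_0\to\infty$. □

### 4.4. Dense refining directions.

Recall from [5] that a *refining subsequence* consists of unsuccessful iterations whose step sizes tend to zero. In the unconstrained case, its *refining directions* are the limit points of its normalized poll directions. Their density is not automatic, because only unsuccessful polls count.

**Proposition 4.11.** *In the setting of Theorem 4.10, suppose that $\gamma=1$ and that $L_0$ contains the origin. Almost surely, the unsuccessful polls at the origin form a refining subsequence for which every unit vector is a refining direction.*

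*Proof.* The origin is never deleted, so it is polled infinitely often. The matrices used at these polls are independent and Haar distributed.

Fix a nonempty open set $U$ of orthogonal matrices, and let $Q^1,\dots,Q^{\ell+1}$ be independent and uniform in $U$. For each $d\in D$, the vector $F(Q^1d)$ has a density in $\mathbb R^2$, by (4.1). By the Lebesgue density theorem, for almost every value $w$ of this vector, the quadrant $\{w'<w\}$ has positive probability. By dominated convergence, for large $\ell$ the following has positive probability: for every $d$ there is $j\le\ell$ with $F(Q^jd)<F(Q^{\ell+1}d)$.

Almost surely, then, infinitely many blocks of $\ell+1$ consecutive polls at the origin use matrices in $U$ with this property. Suppose the first $\ell$ polls of such a block succeed. Since $\gamma=1$, the whole block uses one step size. A point already evaluated with that step size is no longer acceptable, and neither is any point it dominates. As $F$ is positively homogeneous, the last poll fails.

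Each such block thus contains an unsuccessful poll with its matrix in $U$. Let $U$ range over a countable base. □

We return to the example, which also meets the compactness requirement of [5].

**Corollary 4.12.** *Apply Algorithm 2.1 to (3.1), with $n\ge4$, $D=[I_n\ {-I_n}]$, and $M$ large.*

*(a) For every initial list and selection rule, almost surely, the closure of the set of computed objective vectors meets the Pareto front in a nowhere dense set of zero length and upper box dimension at most $C_0/M^2$.*

*(b) Let $L_0=\{(0;\alpha_0)\}$ and $\gamma=1$, and use the queue ordering or select a largest step size. With probability at least $1-C\alpha_0$, the hypotheses of [5, Theorem 4.9] hold at the origin and all conclusions of Theorem 4.10 hold with $q=1$.*

*Proof.* Part (a) follows from Theorem 4.6. For (b), note that (3.1) and (4.6) coincide on the unit ball. Run the algorithm on both with the same random choices. The runs coincide if $\sum_k\alpha_k\le1$ in the run on (4.6). By Theorem 4.6(a) with $s=1$ and Markov's inequality, this has probability at least $1-C\alpha_0$. Points of $H$ in the unit ball are Pareto minimizers of (3.1), so Theorem 4.10 and Proposition 4.11 give the result. □

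## 5. Conclusions.

Dense directions give DMS its stationarity guarantee on nonsmooth problems, but they do not give coverage. Fix $n\ge4$, any positive spanning set of unit vectors, any step size parameters, and any $\delta>0$. Theorem 4.6 provides a convex, piecewise linear, biobjective problem on which random polling reaches a part of the front of dimension below $\delta$, for every initial list and every ordering. For exact penalties, the result also shows the cost of an overly large penalty parameter $M$: the dimension of the computed set is $O(M^{-2q})$, and this order is attained.

Our thresholds on $M$ are not explicit, and we require $n\ge q+3$. We have treated complete polling with Haar rotations. This does not include mesh-based directions, opportunistic polling, or the particular generator in the footnote of [5], which randomizes one column. Search steps and directions adapted to the list also fall outside the bound, and they are the natural candidates for recovering whole fronts of nonsmooth problems.

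## Appendix A.

### A.1. Proof of Lemma 4.5.

Let $(x;\alpha)$ start the episode, with ratio $z\le Z$, and put $\tau=4R\alpha/M$. Part (a) follows from Lemma 4.1(c), (4.2), and (4.3) with $\varphi=\mathbf 1_{[0,Z+1]}$.

**Stages.** The episode has at most $2q+1$ successes. It therefore has at most $C$ members, all within $R\alpha$ of $x$ and with step sizes at most $R\alpha$. Their ratios are at most $Z$ by Lemma 4.1(d). By (2.1), the heights of simultaneous members differ by at most $\tau/2$.

Suppose that the episode continues after one of its successes, and let $h$ be the least height of a member at that time. Then $2\tau\le h\le ZR\alpha$, and all members have heights in $[h,2h]$. The subsequent polls of the episode, up to and including its next success, form a *stage*.

Within a stage, the successive step sizes $\alpha'$ at which one member is polled shrink by a factor $\beta_2$ or smaller. They all lie in $[h/Z,R\alpha]$. On every sample path, a stage thus has at most $C\log M$ polls, and

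$$\sum_{\text{polls of the stage}}h/\alpha'\le C. \tag{A.1}$$

There are at most $2q$ stages, which proves (b).

**One stage.** Let $E$ be the event that the stage ends in a success leaving two or more members, and let $h'$ then be their least height. Conditionally on the past at the start of the stage, we claim that

$$\mathbb E\big[\mathbf 1_E\,\omega(h'/\alpha)^{-b}\big]\le C\,\omega(h/\alpha)^{-b-1}\qquad\text{for }0\le b\le2q-\tfrac32. \tag{A.2}$$

Consider a poll of the stage, with center $(x';\alpha')$, at which $E$ occurs. Let $v$ be its lowest surviving poll point. By Lemma 4.1(a), $y(v)\le y(x')+\tau$. We bound the contribution of each of two cases by summing conditional expectations over the polls of the stage.

*Case 1: $y(v)\ge y(x')-\tau$.* Here $h'\ge h-\tau\ge h/2$. The density of each $\xi_d$ is bounded, because $\xi_d\le Z+1$. The case thus has conditional probability at most $C\tau/\alpha'$ at this poll. By (A.1), its total probability is at most $C\tau/h\le C\omega(h/\alpha)^{-1}$. Its contribution obeys (A.2).

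*Case 2: $y(v)<y(x')-\tau$.* Every previous member is within $2R\alpha$ of $v$ and is higher by more than $\tau/2=2R\alpha/M$. All of them are deleted, so a second poll point survives. Its height exceeds $y(v)$ by at most $2\alpha'/M<\tau$. Both points are thus lower than $x'$, and by convexity of $y$ their directions are not opposite.

The pair is therefore counted in (4.3), with $h'=\alpha'\xi_d\le2h$. We have $\omega(\alpha'u/\alpha)\ge\alpha'\omega(u)/(R\alpha)$ and $Mh/\alpha'\ge1$. The contribution of this poll is at most

$$CM^{1-2q}\Big(\frac{\alpha}{\alpha'}\Big)^{b}\int_0^{2h/\alpha'}\omega(u)^{2q-2-b}\,du\le\frac CM\Big(\frac{Mh}{\alpha}\Big)^{-b}\Big(\frac h{\alpha'}\Big)^{2q-1}.$$

By (A.1), these terms sum to at most $CM^{-1}(Mh/\alpha)^{-b}$. Since $1\le Mh/\alpha\le CM$, this proves (A.2).

**All stages.** Suppose that the $j$-th success of the episode leaves two or more members, of least height $h_j$. Let $P_j$ be the conditional probability, at that time, that the episode has two or more heirs. We claim that

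$$P_j\le C\,\omega(h_j/\alpha)^{-(2q-j+1/2)},\qquad j=1,\dots,2q. \tag{A.3}$$

If $h_j<2\tau$, then $\omega(h_j/\alpha)\le1+8R$ and the claim is trivial. Otherwise the episode continues. An unsuccessful poll can end it only with a single heir, so two heirs require the event $E$ in the next stage. For $j=2q$, use (A.2) with $b=0$. For smaller $j$, use backward induction and (A.2) with $b=2q-j-1/2$.

**The first poll.** Two heirs require two survivors at the first poll. In case (I) of Lemma 4.1(c), $h_1/\alpha\ge z-3/M$, so $\omega(h_1/\alpha)\ge\omega(z)/4$. In case (II), similarly, $\omega(h_1/\alpha)\ge\omega(\xi_d)/3$. By (A.3) with $j=1$, (4.2), and (4.3), the probability in (c) is at most

$$CM^{-q}\omega(z)^{-q-1/2}+CM^{1-2q}\int_0^\infty\omega(u)^{-3/2}\,du\le C\big(\theta(z)+M^{-2q}\big).\qquad\square$$

### A.2. Proof of Lemma 4.9.

Let $r\le\alpha_0$ be so small that $\bar\rho(\alpha)\le\alpha/20$ for all $\alpha\le r$. With $\eta$ from Lemma 4.8, set

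$$J=\Big\lceil\frac{460}\eta\Big\rceil,\qquad r_0=\frac{\beta_1r}{200(MZ+1)},\qquad r_i=r_0\Big(\frac{\beta_1}4\Big)^i,\qquad\lambda=\Big\lceil\frac{20r}{r_J}\Big\rceil^{-1}.$$

Then $\lambda$ does not depend on $r$, and $\log(1/\lambda)\le CM^{2q}$.

For a cell $B$ of width $r$, let $3B$ and $5B$ be the concentric unions of three and five cells. For $1\le i\le J$, the *$i$-th trial* of $B$ is the first iteration $k$, if any, with

$$t(x_k)\in3B,\qquad z_k\le3/5,\qquad r_i\le\alpha_k<r_i/\beta_1.$$

Call $B$

- *opened* if at least one of its trials takes place;
- *bad* if all $J$ trials take place and fewer than 200 of them split;
- *rich* if $T\cap5B$ contains 20 points at mutual distances at least $\lambda r$.

By Lemma 4.7, $T$ meets $5B$ whenever $B$ is opened. Hence at most $5N(r)$ cells are opened.

**A cell that meets $T$ is rich or bad.** Choose an iteration $k$ with $\alpha_k<r_J$ and with $t(x_k)$ within $r/2$ of $B$. Follow its ancestors backwards to the first $j$ for which $\alpha_j\ge r_0$ or $t(x_j)\notin3B$. Such a $j$ exists because $\alpha_0\ge r_0$. All step sizes on the chain from $j$ to $k$ are below $r_0/\beta_1<\alpha_0$, so all its ratios are at most $Z$.

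Suppose first that $t(x_j)\notin3B$. The chain then crosses a subinterval of $3B$ of length $r/2$. By Lemma 4.7, each point of this subinterval is within $(MZ+1)r_0/\beta_1=r/200$ of $T$. Approximating 20 points spaced $r/40$ apart shows that $B$ is rich.

Otherwise the chain stays in $3B$, while its step size passes from at least $r_0$ to below $r_J$. It crosses each $r_i$ at an unsuccessful iteration with step size in $[r_i,r_i/\beta_1)$. By Lemma 4.8(a), all $J$ trials take place. If $B$ is not bad, at least 200 of them split.

Take a maximal $\lambda r$-separated subset of $T\cap5B$. If the $i$-th trial splits, then Lemma 4.8(c) and $\lambda r\le r_i/20$ give two points of this subset at a distance in $[0.6r_i,1.4r_i/\beta_1]$. These intervals are disjoint for different $i$. The subset thus determines at least 200 distinct distances, so it has more than 20 points, and $B$ is rich.

**Few cells are bad.** Divide the cells into three classes by their index modulo 3. An iteration is at most one trial of at most one cell in each class. Fix a class and number its cells in the order in which they are opened.

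Fix a set of $a$ such numbers. Whether iteration $k$ is a trial of one of the corresponding cells is known before $Q_k$ is drawn. Counting only those trials, the process

$$e^{-\#\text{splits}}\,(1-\eta/2)^{-\#\text{trials}}$$

is a nonnegative supermartingale, by Lemma 4.8(b). The probability that all $a$ cells are opened and bad is therefore at most

$$e^{200a}(1-\eta/2)^{aJ}\le e^{-30a}.$$

For a fixed integer $N$, a union bound shows that at least $N/6$ of the first $5N$ opened cells of the class are bad with probability at most $2^{5N}e^{-5N}\le4^{-N}$.

**Counting.** Since $1/\lambda$ is an integer, each cell of width $\lambda r$ meets exactly five of the sets $5B$. Hence $N(\lambda r)$ is at least four times the number of rich cells.

If $N(r)=N$ and $N(\lambda r)<2N$, then fewer than $N/2$ cells are rich, so more than $N/2$ are bad. Some class then has at least $N/6$ bad cells among its at most $5N$ opened ones. The probability in the lemma is at most $3\sum_{N\ge N_0}4^{-N}=4^{1-N_0}$. □
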